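# The Possible Convergence Rates of Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed sample, boosting reaches suboptimality $\epsilon$ within $O(\ln(1/\epsilon))$ iterations if the hard core is empty or is the whole sample, and within $O(1/\epsilon)$ iterations otherwise. This manuscript asks which iteration counts actually occur. For confidence-rated weak learners, exact line search, and any loss with an exponential tail (such as the exponential and logistic losses), the following hold up to constant factors:

- The iteration counts of weak learnable instances are exactly the nondecreasing Lipschitz functions of $\ln(1/\epsilon)$ which grow at least as fast as $\ln\ln(1/\epsilon)$;
- When the hard core is a nonempty proper subset, a monotone function with the doubling property occurs if and only if it lies between $\ln\ln(1/\epsilon)$ and $1/\epsilon$;
- All of the latter rates occur with 15 examples and 10 weak learners, on instances sharing one and the same dual problem.

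## 1 Introduction

Convergence theory for boosting has produced two rates. Under the weak learning assumption, AdaBoost needs $O(\ln(1/\epsilon))$ iterations to come within $\epsilon$ of the optimal empirical risk (Freund and Schapire, 1997), and the same holds when the optimum is attained (Rätsch et al., 2001). Telgarsky (2012) placed these results in a trichotomy governed by the *hard core*, the largest support of a distribution on which every weak learner is uncorrelated with the labels. The two classical cases are those of an empty and a full hard core. All other instances, called *mixed* here, need $O(1/\epsilon)$ iterations.

That work ends with a pair of mixed instances differing only by a rotation of the weak learners. One needs order $1/\epsilon$ iterations, and the other is solved at once. What lies between them? It would be natural to expect a short list of possibilities, since an instance is a finite matrix, the objective is an explicit convex function, and the algorithm is greedy coordinate descent.

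The main result is that there is no such list. Let $T$ be any function which is nondecreasing in $1/\epsilon$ and grows by at most a constant factor when $\epsilon$ is halved. With exact line search, some mixed instance needs $\Theta(T)$ iterations if and only if
$$\ln\ln(1/\epsilon)\;\lesssim\;T\;\lesssim\;1/\epsilon ,$$
and a $15\times10$ matrix always suffices (Theorem 6.3). Weak learnable instances admit a similar characterization, with no regularity assumption (Theorem 6.2).

Thus $\epsilon^{-1/\pi}$, $\ln^7(1/\epsilon)$, and $\sqrt{\ln(1/\epsilon)}$ are all exact iteration counts of boosting. There is even a single matrix on which the suboptimality after $t$ iterations exceeds $c/t$ infinitely often, and is below $\exp(-e^{ct})$ infinitely often.

### 1.1 Outline

Section 2 fixes notation. Section 3 gives an explicit $5\times4$ family with every polynomial rate faster than $1/t$. It displays the first mechanism, a *brake*: a weak learner which touches the hard core can take only tiny steps, and the weight of one easy example decides how long the greedy rule keeps selecting it.

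The second mechanism is chaotic motion. Section 4 builds an instance on which boosting bounces inside a pentagon, together with a brake which consumes iterations without altering this motion. Section 5 shows that the first iteration can encode an infinite sequence of instructions, which steer the size of the pentagon and the strength of the brake. Section 6 chooses these instructions to produce a given rate. Two computations are deferred to the appendices.

### 1.2 Related Work

The closest work is that of Telgarsky (2012), which supplies the framework and the upper bounds used here. Mukherjee et al. (2013) independently proved the rate $O(1/\epsilon)$ for the exponential loss. Both show tightness on an instance of Schapire (2010). These results identify the slowest rate; a description of the set of rates does not appear to have been sought.

AdaBoost was studied as a dynamical system by Rudin et al. (2004). Wang (2026) showed that its weights need not approach a cycle, by letting two subinstances compete for updates. Two subinstances also appear below, where their purpose is to make two line searches commute.

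Prescribed convergence is a familiar theme elsewhere. Greenbaum et al. (1996) prescribe the first $n$ residual norms of GMRES using an $n\times n$ matrix. Alternating projections and greedy approximation can be arbitrarily slow in infinite dimensions (Bauschke et al., 2009; Borodin and Kopecká, 2020). Bolte and Pauwels (2022) obtain pathological behavior in the plane by designing the objective. Here both the dimension and the loss are fixed, and the whole asymptotic rate is prescribed from above and below.

The dynamical ingredients are borrowed. Bouncing in a polygon along inward normals is a *slap map* (Del Magno et al., 2014), a relative of the switched arrival system of Chase et al. (1993). Realizing arbitrary itineraries by invariant cones and nested intervals is the classical horseshoe argument (Moser, 1973).

## 2 Setup

An instance is a matrix $A\in\mathbb R^{m\times n}$ whose $(i,j)$ entry is the negated product of the label of example $i$ and the prediction of weak learner $j$. Predictions are real valued, or *confidence-rated* (Schapire and Singer, 1999). Given a loss $g$, write $f(x):=\sum_i g(x_i)$ for vectors $x$ of any length, and set $\bar f_A:=\inf_\lambda f(A\lambda)$. The *weight* of example $i$ at $x$ is $g'(x_i)$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors; for rates, these are meant for all large arguments.

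**Definition 2.1.** $\mathbb G_{\exp}$ consists of the twice continuously differentiable $g:\mathbb R\to\mathbb R$ with $g''>0$ for which $g(x)e^{-x}$, $g'(x)e^{-x}$, and $g''(x)e^{-x}$ all tend to $1$ as $x\to-\infty$.

This is the class $\mathbb L_\infty$ of Telgarsky (2013), and it contains $e^x$ and $\ln(1+e^x)$. Its members satisfy
$$g(x)\asymp g'(x)\asymp g''(x)\asymp e^x\qquad\text{on every half-line }(-\infty,C]. \tag{2.1}$$
A loss $g\in\mathbb G_{\exp}$ is fixed throughout.

The *slope* of a column $u$ at $x$ is $-\langle u,\nabla f(x)\rangle$. In terms of $x_t=A\lambda_t$, the algorithm is as follows.

> **Routine Boost.** Set $x_0:=0$. For $t=1,2,\dots$, select a column $u$ of $A$ with the largest absolute slope at $x_{t-1}$, and let $x_t$ minimize $f$ on the line $x_{t-1}+\mathbb Ru$.

Scaling $A$ by a positive constant does not change $x_t$, so all matrices below may be normalized to have entries in $[-1,+1]$.

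**Definition 2.2.** A *run* is an infinite sequence produced by Boost, with every line search attained. Its *iteration count*, as a function of $s=\ln(1/\epsilon)$, is
$$N(s):=\min\{t\ge1: f(x_t)-\bar f_A\le e^{-s}\}.$$
A matrix *realizes* a function $T$ if, however ties are broken, every line search is attained and $N\asymp T$.

The dual feasible set is $\Phi_A:=\operatorname{Ker}(A^\top)\cap\mathbb R^m_+$, and the hard core $H(A)$ is the union of the supports of its elements. An instance is *weak learnable* if $H(A)=\emptyset$, and *mixed* if $0<|H(A)|<m$.

**Theorem 2.3** (Telgarsky, 2012, Theorems 5.2, 5.9, 6.12, and the proof of Theorem 6.3).

1. $A$ is weak learnable iff $\bar f_A=0$. In this case there is $\theta<1$ with $f(x_{t+1})\le\theta f(x_t)$ for all $t$.
2. If $A$ is mixed, then $\bar f_A=\bar f_{A_+}$, where $A_+$ consists of the rows in $H(A)$, and $f(x_t)-\bar f_A=O(1/t)$.

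By (2.1), the losses here belong to the family treated there. Those rates are stated for a Wolfe line search, but use it only through a lower bound on the decrease in one iteration, which exact line search also meets.

## 3 A Small Example

**Proposition 3.1.** Let $g=\exp$ and $1<\kappa<2$. The matrix
$$A_\kappa:=\begin{bmatrix}-2&1&3&0\\1&-2&-3&0\\-\kappa&0&0&0\\0&0&20&40\\0&0&-20&-40\end{bmatrix}$$
is mixed, and realizes $e^{(2-\kappa)s}=\epsilon^{-(2-\kappa)}$.

For instance, $\kappa=3/2$ gives suboptimality $\Theta(1/t^2)$. The first two columns make geometric progress. The third is the brake: the curvature of the hard core keeps its steps short, and its slope beats that of the second column by an amount proportional to the weight of the third example. The fourth column resets the hard core.

*Proof.* The last two rows sum to zero, and the first two columns sum to $(-1,-1,-\kappa,0,0)$, so $H(A_\kappa)=\{4,5\}$ and the optimal risk is $2$. Let $w_1,w_2,w_3$ be the first three weights, and put $\varrho:=w_2/w_1$ and $r:=\kappa w_3/w_1$. When the last two coordinates of $x$ vanish, the slopes divided by $w_1$ are
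$$2-\varrho+r,\qquad 2\varrho-1,\qquad 3\varrho-3,\qquad 0 .$$
Column 1 is selected first. Along it $r=\kappa\varrho^{(2-\kappa)/3}$, which is at most $2$ at $\varrho=4$. Hence the line search ends with $\varrho=2+r$ and $0<r\le2$. Say that a *cycle* begins at such a point.

While $1.8\le\varrho\le4$ and $r\le2$, column 2 beats column 1, and column 3 beats column 2 exactly when $\varrho>2$. A step $\Delta$ on column 3 solves $40\sinh(20\Delta)=3(w_2-w_1)$, with the weights taken after the step. The risk never exceeds $5$, so $w_2\le3$ and $\Delta\le9/800$. The step decreases $r$ and multiplies $\varrho$ by $e^{-6\Delta}>0.9$. It therefore stays in the above range, and $\Delta\asymp w_1$.

Column 4 now has the largest absolute slope, $(6\varrho-6)w_1$, and returns the last two coordinates to zero. This pair of iterations repeats until $\varrho$ falls to $2$ or below, which takes $\asymp1+r/w_1$ repetitions and a total step $O(r+w_1)$ on column 3. Column 2 then sets $\varrho=1/2$. Finally column 1 is selected, and ends with $\varrho=2+r'$, where $r'$ is the new value of $r$.

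Let $r$ denote the value at the start of the cycle. Columns 2 and 3 together divide $\varrho$ by $4+2r$, so they multiply $w_1$ by a factor between $(4+2r)^{1/3}$ and $(4+2r)^{1/2}$. Column 1 multiplies $w_1$ by $(4+2r')^{-2/3}$ and $w_3/w_1$ by $(4+2r')^{(2-\kappa)/3}$. Consequently
$$\frac{r'}{(4+2r')^{1/3}}\le4^{(1-\kappa)/3}\,\frac{r}{(4+2r)^{1/3}} .$$
So $r'<r$, a new cycle begins, and $r$ decays geometrically over cycles. The same factors show that $w_1$ decays geometrically.

The total step on column 3 is therefore bounded. Since $\ln\varrho$ is bounded, the total steps on columns 1 and 2 differ by $O(1)$, which gives $w_3\asymp w_1^\kappa$. A cycle thus starts with suboptimality $\asymp w_1$, lasts $\asymp w_1^{\kappa-2}$ iterations, and multiplies $w_1$ by a factor tending to $4^{-1/3}$. Summing the geometric series finishes the proof. ∎

## 4 A Programmable Instance

The construction uses $\eta:=10^{-3}$, a parameter $K\ge200$, and large constants $Q,Z,R$, chosen in this order. The notation $o(1)$ refers to $R\to\infty$ with $g,K,Q,Z$ fixed, uniformly in everything else. All statements suppose that $R$ is sufficiently large.

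### 4.1 The Matrices

A *state* is a vector $z=(y,h,G,s,U)\in\mathbb R^5$. Six examples, namely an *anchor*, a *floor*, and four *roofs*, are assigned the *depths*
$$\ell_\circ(z):=0,\qquad \ell_0(z):=h,\qquad \ell_j(z):=b_jG-jy-h\quad(j=\pm1,\pm2),$$
where $b_{\pm1}:=7$ and $b_{\pm2}:=10$. Define the linear maps
$$P(z):=\big(-s-\ell_i(z)\big)_i\in\mathbb R^6,\qquad X(z):=\big(P(z),P(z),-U\big)\in\mathbb R^{13}.$$
Thus there are two copies of each of the six examples, and a thirteenth example, the *register*, with margin $U$.

For fixed $G>0$, the depths are nonnegative exactly when $(y,h)$ lies in the pentagon with vertices $(\pm5G,0)$, $(\pm3G,4G)$, $(0,7G)$. The first two coordinates of the following vectors are inward normals to its sides:
$$\begin{aligned}
v_0&:=(0,10,0,1,0),\\
v_1&:=(-8,-8,\eta,1,0), & v_{-1}&:=(8,-8,0,1,K),\\
v_2&:=(-10,-5,-\eta,1,0), & v_{-2}&:=(10,-5,0,1,-K).
\end{aligned}$$
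All five increase the *level* $s$. Leaving a roof on the right raises or lowers $G$, and leaving a roof on the left raises or lowers $U$. Put $c:=P(v_0)=(-1,-11,9,9,9,9)$.

**Definition 4.1.** The matrix $B\in\mathbb R^{13\times8}$ has as its columns

- four *descents* $X(v_j)$, for $j=\pm1,\pm2$;
- the *left lift* $Q(4c,0,0)$, the *right lift* $Q(0,4c,0)$, and the *skew lift* $Q(2c,3c,1)$;
- a *launch* column, to be chosen in Section 5, whose first twelve entries lie in $[-1,1]$ and whose last entry is $-Z$.

The matrix $A\in\mathbb R^{15\times10}$ is obtained by appending two zero rows to $B$, and then the *brake* $Q(4.2c,\,0.3c,\,0,\,R,-R)$ and the *reset* $Q(0,0,0,2R,-2R)$.

### 4.2 Laps

Boost will travel from the floor to a roof and back; this trip is a *lap*. Call a state *good* if
$$0\le h\le2,\qquad G\ge R,\qquad s\ge-1,\qquad U\ge s+2KG .$$
Let $I_1:=[1.4,2.9]$ and $I_2:=[3.1,3.8]$, and let $\Omega_j$ be the set of good states with $\operatorname{sgn}(j)\,y/G\in I_{|j|}$. These states lie beneath roof $j$.

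The *lap map* $\Lambda_j$ is defined by three line searches. Let $\alpha$ minimize $f(P(z)+\alpha c)$, let $a$ minimize $f(X(z)+a(2c,3c,1))$, and set
$$\hat z:=z+\alpha v_0-(0,0,0,0,a),\qquad \Lambda_j(z):=\hat z+\alpha'v_j,$$
where $\alpha'$ minimizes $f(X(\hat z+\alpha'v_j))$. Each direction has entries of both signs, so the minimizers exist. They are unique and $C^1$ in $z$ because $g''>0$. Note that $\Lambda_j$ does not depend on the launch column.

Write $W:=b_jG-jy$ for the height of roof $j$, and $\omega_{\pm1}:=8$, $\omega_{\pm2}:=5$ for the speeds of descent.

**Lemma 4.2.** On $\Omega_j$,
$$\alpha=\frac{W-h-\ln9}{10}+o(1),\qquad \alpha'=\frac{W-\ln9-\ln(\omega_j-1)}{\omega_j}+o(1),$$
and the gradients of both error terms are also $o(1)$. Moreover $1\le a\le\alpha/2$, and the differential of $a$ satisfies $|da|\le\frac12\|dP(z)\|_\infty+o(1)|dU|$.

(The proof is in Appendix A.) On $\Omega_j$, the ratio $W/G$ lies in $[4.1,5.6]$ if $|j|=1$, and in $[2.4,3.8]$ if $|j|=2$. Marking the coordinates of $\Lambda_j(z)$ with primes, and noting that $h'=\ln(\omega_j-1)+o(1)$, it follows that
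$$0\le h'\le2,\qquad \alpha\le0.6G,\qquad 0.45G\le\alpha'\le0.8G,\qquad G/2\le s'-s\le2G. \tag{4.1}$$

**Lemma 4.3.** Let $z\in\Omega_j$, and let ties be broken arbitrarily.

1. On $B$, Boost moves from $X(z)$ to $X(\Lambda_j(z))$ in four iterations.
2. On $A$, Boost moves from $(X(z),0,0)$ to $(X(\Lambda_j(z)),0,0)$ in $n$ iterations, where
$$e^{2s-U}\lesssim n\lesssim1+e^{2s-U+2G}$$
with constants independent of $z$.

So $G$ sets the progress made in a lap, and $U$ sets its duration. The proof is in Appendix B, but the reason for using two copies can be given now. The number of brake steps is a discontinuous function of $z$, and any trace of it in the iterate would spoil the continuity arguments of Section 5. However, the brake is a combination of the left lift, the right lift, and the reset. These have disjoint supports, so exact line searches along them erase the brake's effect completely.

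## 5 Steering

In terms of $|y|/G$, a lap is approximately the map $\xi\mapsto7-2\xi$ on $I_1$ and $\xi\mapsto20-5\xi$ on $I_2$. Both images cover the interval $J:=[1.25,4]$, which contains $I_1$ and $I_2$. Either roof can therefore be selected in every lap, by a suitable choice of the initial position.

**Definition 5.1.** A *sweep* is a compact $C^1$ arc of states, parameterized by $y$, on which $y$ has constant sign, $0\le h\le2$, $G>0$, the range of $|y|/G$ is exactly $J$, and
$$|dh|\le\eta|dy|,\qquad|dG|\le\eta|dy|,\qquad|ds|\le|dy|,\qquad|dU|\le K|dy|. \tag{5.1}$$

By (5.1), $|y|/G$ is strictly monotone along a sweep. If $G_{\min}$ is the least value of $G$ on it, then the length $l$ of its range of $y$ satisfies $l\le4(G_{\min}+\eta l)-1.25G_{\min}$, so
$$l\le3G_{\min}. \tag{5.2}$$

**Lemma 5.2.** Let a sweep of good states be given, and let $j$ have the sign of $y$. Then $\Lambda_j$ maps some compact subarc contained in $\Omega_j$ onto a sweep on which $y$ has the opposite sign.

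*Proof.* Consider the subarc where $|y|/G\in I_{|j|}$, and a tangent vector with $|dy|=1$. Then $|dW|\le2.01$ and $\|dP(z)\|_\infty\le3.02$, so $|da|\le2\le K/100$. Since $y'=y-j\omega_j\alpha'$, Lemma 4.2 gives, up to terms $o(1)$,
$$|dy'|=|(1+j^2)\,dy-jb_j\,dG|\ge1.98,$$
$$dh'=0,\qquad |dG'|\le1.41\eta,\qquad|ds'|\le1.61,\qquad|dU'|\le1.42K .$$
Hence the image is an arc parameterized by $y'$ which satisfies (5.1), and $0\le h'\le2$ by (4.1).

Next, $-\operatorname{sgn}(j)\,y'$ equals $7G-2|y|+O(1)$ if $|j|=1$, and $20G-5|y|+O(1)$ if $|j|=2$, while $|G'-G|\le\eta G$. So $y'$ has the sign opposite to that of $y$, and the values of $|y'|/G'$ at the two ends are within $0.01$ of $4.2$ and $1.2$, or of $4.5$ and $1$. Restricting to a subarc makes the range exactly $J$. ∎

This freedom will be used to make $G$ and $U$ follow prescribed functions of the level.

**Proposition 5.3.** Let $G^*:\mathbb R\to[2R,\infty)$ be $(\eta/100)$-Lipschitz and $U^*:\mathbb R\to\mathbb R$ be $(K/100)$-Lipschitz, with
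$$U^*(s)\ge s+10KG^*(s)\quad\text{for }s\ge-1,\qquad U^*(0)\ge20Z\,G^*(0).$$
Then there is a launch column in $X(\mathbb R^5)$ for which Boost, on both $B$ and $A$, performs one iteration followed by an infinite sequence of laps. The laps start from states $z_0,z_1,\dots\in\bigcup_j\Omega_j$ with $|s_0|\le1$ and
$$|G_k-G^*(s_k)|\le6\eta G_k,\qquad|U_k-U^*(s_k)|\le6KG_k. \tag{5.3}$$

*Proof.* (The first iteration.) For $y/G^*(0)\in J$ and $|s|\le1$, consider $z=(y,0,G^*(0),s,U^*(0))$. Every roof has depth at least $2G^*(0)$, so
$$\langle X(z),\nabla f(X(z))\rangle=-4s\,g'(-s)+o(1),$$
where the derivatives of the error in $y$ and $s$ are also $o(1)$. The main term has a simple zero at $s=0$. Thus the expression vanishes along a $C^1$ function $s(y)$ with $s(y)=o(1)$ and $ds/dy=o(1)$. The resulting states $z(y)$ form a sweep $\Gamma_0$.

For a given $y$, take $(Z/U^*(0))\,X(z(y))$ as the launch column. Its last entry is $-Z$, and its other entries have magnitude at most $Z(1+18G^*(0))/U^*(0)\le1$. Its slope at the origin is at least $g'(0)(Z-12)$. The other slopes at the origin are bounded in terms of $g,K,Q$ alone, since the last two entries of the brake and the reset cancel. So for large $Z$ the launch is selected first, and by the choice of $s(y)$ its line search ends at $X(z(y))$.

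(The errors.) Define
$$E_+:=\frac{G-G^*(s)}{\eta},\qquad E_-:=\frac{U-U^*(s)}{K}.$$
Call $E_+$ *active* when $y>0$, and $E_-$ active when $y<0$; the other error is *passive*. By (5.1) and (5.2), each error varies by at most $4G_{\min}$ along a sweep. A lap adds $\alpha'$ to the active error if $|j|=1$, subtracts $\alpha'$ from it if $|j|=2$, and leaves the passive error unchanged, in each case up to a term of size at most
$$(s'-s)/100+a/K\le0.03G .$$

(The induction.) Sweeps $\Gamma_k$ will be constructed on which
$$s\ge-1,\qquad|E_{\rm active}|\le6G,\qquad|E_{\rm passive}|\le5.8G. \tag{5.4}$$
This holds on $\Gamma_0$. It implies that $G$ is within one percent of $G^*(s)$, and that $U\ge s+10KG^*(s)-6KG\ge s+2KG$. Hence all states of $\Gamma_k$ are good.

If the active error is nonpositive on all of $\Gamma_k$, apply Lemma 5.2 with $|j|=1$. By (4.1), this error moves into $[-5.58G,\,0.83G]$. Otherwise it is at least $-4G$ on all of $\Gamma_k$; apply Lemma 5.2 with $|j|=2$, and it moves into $[-4.83G,\,5.58G]$. In both cases the passive error ends with magnitude at most $5.83G$. The two errors now exchange roles, and $G'\ge(1-\eta)G$, so (5.4) holds on the new sweep $\Gamma_{k+1}$.

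Pulling the chosen subarcs back to $\Gamma_0$ gives nested nonempty compact sets of parameters $y$. Choose $y$ in their intersection. By Lemma 4.3, Boost follows the corresponding laps, and (5.4) gives (5.3). ∎

## 6 Convergence Rates

The first result is a limit on how fast boosting can be.

**Lemma 6.1.** If $|H(A)|<m$, then every run on $A\in\mathbb R^{m\times n}$ has $N(s)\gtrsim\ln s$.

*Proof.* The risk never increases, so all coordinates of all iterates are below a constant $C$. A nonzero increment $x_{t+1}-x_t$ has a positive coordinate, since otherwise $f$ would continue to decrease beyond $x_{t+1}$. That coordinate is at most $C+\|x_t\|_\infty$. The increment is a multiple of one of finitely many columns, so $\|x_{t+1}-x_t\|_\infty\lesssim1+\|x_t\|_\infty$. Thus $\|x_t\|_\infty\le C_1^t$ for some $C_1$.

For $i\notin H(A)$, Theorem 2.3 and (2.1) now give $f(x_t)-\bar f_A\ge g((x_t)_i)\gtrsim\exp(-C_1^t)$. ∎

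The two constructions share some bookkeeping. In the rest of this section, constants may depend on the instance. In the setting of Proposition 5.3, all depths at $z_k$ are nonnegative and $U_k\ge s_k$, so $f(X(z_k))\asymp e^{-s_k}\to0$. Hence $B$ is weak learnable.

The first thirteen coordinates of any point of $\Phi_A$ lie in $\Phi_B=\{0\}$, and the last two rows of $A$ sum to zero. Therefore $H(A)=\{14,15\}$ and $\bar f_A=2g(0)$. On either matrix, lap $k$ starts with suboptimality $f(X(z_k))$. If it lasts $n_k$ iterations, then for some constant $C$,
$$\sum_{k:\,s_{k+1}\le s-C}n_k\;\le\;N(s)\;\le\;1+\sum_{k:\,s_k\le s+C}n_k. \tag{6.1}$$

By (4.1) and (5.3), $s_{k+1}-s_k$ lies between $G^*(s_k)/3$ and $3G^*(s_k)$. The Lipschitz condition then gives
$$G^*\asymp G_k\asymp s_{k+1}-s_k\quad\text{on }[s_k,s_{k+1}],\qquad\text{so}\qquad\#\{k:s_k\le s\}\asymp1+\int_0^s\frac{dx}{G^*(x)}. \tag{6.2}$$

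Finally, let $T$ be continuous and nondecreasing, with $T(0)=1$ and $T(s)\gtrsim\ln s$. Let $\sigma_i$ be the first point at which $T=2^i$, for $i\ge0$. Both proofs take
$$G^*(s):=2R+\frac{\eta}{100}\operatorname{dist}(s,\Sigma),\qquad\Sigma:=\bigcup_{i\ge0}[\sigma_i,\sigma_i+l_i], \tag{6.3}$$
for some lengths $0\le l_i\le\min\{2^i,\sigma_{i+1}-\sigma_i\}$. Since $G^*$ grows linearly away from $\Sigma$, and $\ln(2+\sigma_{i+1})\lesssim T(\sigma_{i+1})$,
$$l_i\lesssim\int_{\sigma_i}^{\sigma_{i+1}}\frac{dx}{G^*(x)}\lesssim l_i+\ln(2+\sigma_{i+1})\lesssim2^i. \tag{6.4}$$
In particular, $O(T(s))$ laps start below level $s$.

### 6.1 Weak Learnability

**Theorem 6.2.** For any $g\in\mathbb G_{\exp}$ and $T:[0,\infty)\to[1,\infty)$, the following conditions are equivalent:

1. some run on some weak learnable instance has $N\asymp T$;
2. $T(s)\gtrsim\ln s$, and $T\asymp\tilde T$ for some nondecreasing Lipschitz function $\tilde T$;
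3. some weak learnable $13\times8$ matrix realizes $T$.

*Proof.* (1 ⟹ 2) The lower bound is Lemma 6.1. By Theorem 2.3, $N(s+1)\le N(s)+O(1)$, so the linear interpolation of $N$ at the integers may serve as $\tilde T$.

(2 ⟹ 3) Replace $T$ by $1+(\tilde T-\tilde T(0))/\operatorname{Lip}(\tilde T)$, which is equivalent to it because $\tilde T$ is unbounded. Now $T$ is $1$-Lipschitz, so $\sigma_{i+1}-\sigma_i\ge2^i$. Take $K:=200$, use (6.3) with $l_i:=2^i$, and set
$$U^*(s):=s+10KG^*(s)+40ZR .$$
Proposition 5.3 applies. By (6.2) and (6.4), the number of laps starting below level $s$ is $\asymp T(s)$. On $B$ each lap lasts four iterations, and $T(s\pm C)\asymp T(s)$, so (6.1) gives $N\asymp T$.

(3 ⟹ 1) This is immediate. ∎

### 6.2 General Setting

Call $T$ *doubling* if $T(s+1)/T(s)$ is bounded, meaning that halving $\epsilon$ multiplies $T$ by at most a constant.

**Theorem 6.3.** For any $g\in\mathbb G_{\exp}$ and any nondecreasing doubling $T:[0,\infty)\to[1,\infty)$, the following conditions are equivalent:

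1. some run on some mixed instance has $N\asymp T$;
2. $\ln s\lesssim T(s)\lesssim e^s$;
3. some $15\times10$ matrix with a hard core of two examples realizes $T$.

Moreover, the matrices in 3 can all be chosen with the same image.

The plan is to spend about $2^i$ iterations on the brake near level $\sigma_i$. The gap to $\sigma_{i+1}$ is crossed in logarithmically many laps, by inflating the pentagon and then deflating it.

*Proof.* (1 ⟹ 2) This follows from Lemma 6.1 and Theorem 2.3.

(2 ⟹ 3) After interpolating at the integers and rescaling, $T$ is continuous and $T(0)=1$. Choose $\nu\ge1$ with $T(s+1)\le e^\nu T(s)$ for all $s\ge0$, and define
$$\tau(s):=\sum_{i\ge0}2^ie^{-2\nu|s-\sigma_i|}.$$
If $\sigma_i>s\ge0$, then $T(s)<2^i\le e^{\nu(\sigma_i-s+1)}T(s)$. Therefore, for $s\ge0$,
$$\max\Big\{\tau(s),\int_{-\infty}^s\tau\Big\}\le\sum_{\sigma_i\le s}2^i+\sum_{\sigma_i>s}2^ie^{-2\nu(\sigma_i-s)}\le2T(s)+\sum_{2^i>T(s)}\frac{e^{2\nu}T(s)^2}{2^i}\lesssim T(s). \tag{6.5}$$
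Also $\ln\tau$ is $2\nu$-Lipschitz, and $\tau(\sigma_i)\ge2^i$.

Take $K:=400(1+\nu)$, use (6.3) with $l_i:=0$, and set
$$U^*(s):=2s-\ln\tau(s)+10KG^*(s)+M .$$
Its Lipschitz constant is at most $2+2\nu+K/10^4\le K/100$. By (6.5) and $T\lesssim e^s$, the function $s-\ln\tau(s)$ is bounded below on $[-1,\infty)$. Hence Proposition 5.3 applies once the constant $M\ge0$ is large. Consider the resulting matrix $A$.

For the upper bound, (5.3) gives $2s_k-U_k+2G_k\le\ln\tau(s_k)$, so $n_k\lesssim1+\tau(s_k)$ by Lemma 4.3. The levels $s_k$ are at least $1$ apart and $\ln\tau$ is Lipschitz, so
$$\sum_{s_k\le s}n_k\lesssim\#\{k:s_k\le s\}+\int_{-\infty}^s\tau\lesssim T(s).$$
By (6.1) and doubling, $N\lesssim T$.

For the lower bound, take any large $i$ and the lap with $s_k\le\sigma_i<s_{k+1}$. Since $G^*(\sigma_i)=2R$, (6.2) shows that $G_k=O(1)$, and that $s_k$ and $s_{k+1}$ are both $\sigma_i+O(1)$. By (5.3), $2s_k-U_k=\ln\tau(\sigma_i)+O(1)$, so Lemma 4.3 gives $n_k\gtrsim2^i$. Thus $N(\sigma_i+C')\gtrsim2^i$ for a constant $C'$, and so $N(s)\gtrsim T(s-C')\gtrsim T(s)$.

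(3 ⟹ 1) This is immediate.

For the last claim, the three lifts span $(c,0,0)$, $X(v_0)$, and $X(0,0,0,0,1)$. The vectors $v_0,v_1,v_{-1},v_{-2},(0,0,0,0,1)$ span $\mathbb R^5$, and the launch lies in $X(\mathbb R^5)$. Hence
$$\operatorname{Im}(A)=\big(X(\mathbb R^5)+\mathbb R(c,0,0)\big)\times\mathbb R(1,-1),$$
which does not depend on $T$. ∎

The image of $A$ determines the achievable margins, the dual feasible set, the dual optimum, and the hard core. All of these can therefore be held fixed while the rate ranges over the whole of Theorem 6.3.

**Corollary 6.4.** For every $g\in\mathbb G_{\exp}$, there are a $15\times10$ matrix $A$ and $c_0>0$ such that $f(x_t)-\bar f_A\ge c_0/t$ for infinitely many $t$, and $f(x_t)-\bar f_A\le\exp(-e^{c_0t})$ for infinitely many $t$.

*Proof.* Start with $T(s)=e^s$ on $[0,1]$. Alternately hold $T$ constant until it meets $1+\ln(1+s)$, and let it grow proportionally to $e^{2s}$ until it meets $e^s$. This function is doubling, so Theorem 6.3 applies. Take $t=N(s)-1$ at the points where $T(s)=e^s$, and $t=N(s)$ at those where $T(s)=1+\ln(1+s)$. ∎

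**Remark 6.5.** The constructions use real-valued predictions, exact line search, and exact linear relations among columns. They make no claim about binary weak learners or generic matrices. The rates of instances with a full hard core, and the non-doubling rates of mixed instances, are not classified here.

## Appendix A. Proof of Lemma 4.2

In both appendices, implied constants depend only on $g$, and $\phi(\xi):=f(P(z)+\xi c)$. Implicit differentiation shows that the exact step $\xi$ along a fixed direction $u$, from a varying point $x$, satisfies
$$d\xi=-\frac{\sum_iu_i\,g_i''\,dx_i}{\sum_iu_i^2\,g_i''},\qquad g_i'':=g''(x_i+\xi u_i). \tag{A.1}$$

(The step $\alpha$.) Put $\bar\alpha:=(W-h-\ln9)/10$. At $z+\bar\alpha v_0$, roof $j$ has depth $\ln9$. By the choice of $I_1$ and $I_2$, the floor and the other roofs have depth at least $0.1G$, and the level $\bar s$ is at least $0.2G$. By Definition 2.1, uniformly for $|\xi|\le1$,
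$$e^{\bar s}\phi'(\bar\alpha+\xi)=e^{9\xi}-e^{-\xi}+o(1).$$
Since $\phi'$ is increasing, $\alpha=\bar\alpha+o(1)$. At the minimizer, $e^{\bar s}g_i''$ tends to $1$ on the anchor, to $1/9$ on roof $j$, and to $0$ elsewhere. By (A.1), the gradient of $\alpha$ is within $o(1)$ of that of $\ell_j/10=(W-h)/10$.

(The step $a$.) This is the zero of the increasing function
$$\xi\mapsto2\phi'(2\xi)+3\phi'(3\xi)+g'(\xi-U),$$
which is positive at $\alpha/2$. For $0\le\xi\le3$, the roofs have depth at least $2G$ at $z+\xi v_0$, and the other two entries of $c$ are negative. Hence
$$-\phi'(\xi)\asymp e^{-s}\qquad(0\le\xi\le3). \tag{A.2}$$
Since $g'(1-U)=o(e^{-s})$, the function above is negative at $1$. Thus $1\le a\le\alpha/2\le0.3G$.

Now apply (A.1) with $u=(2c,3c,1)$. The first twelve entries satisfy $|u_i|\ge2$, so they contribute at most $\frac12\|dP(z)\|_\infty$. The register has $g_i''\asymp e^{a-U}$, while the first anchor has $g_i''\asymp e^{-s-2a}$. As $U\ge s+2KG$, the register contributes $o(1)|dU|$.

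(The step $\alpha'$.) Put $\bar\alpha':=(W-\ln9-\ln(\omega_j-1))/\omega_j$. At $\hat z+\bar\alpha'v_j$, the floor has depth $\ln(\omega_j-1)+o(1)$. The horizontal position has magnitude at most $4.5G+O(1)$, and the size of the pentagon has changed by at most $\eta G$, so every roof has depth at least $G/2$. The level is at least $0.2G$, and the margin of the register exceeds the level by at least $KG$.

The entries of $X(v_j)$ on the anchors and floors are $-1$ and $\omega_j-1$. The argument for $\alpha$ therefore applies, with limiting function $2(e^{(\omega_j-1)\xi}-e^{-\xi})$, and gives $\alpha'=\bar\alpha'+o(1)$. The map $z\mapsto\hat z$ has bounded derivative by the first two parts. So by (A.1), the gradient of $\alpha'$ is within $o(1)$ of that of $(h+10\alpha)/\omega_j$, and hence of that of $W/\omega_j$. ∎

## Appendix B. Proof of Lemma 4.3

Until the final descent, the first twelve coordinates will have the form $(P(z)+\alpha_1c,\,P(z)+\alpha_2c)$ with $0\le\alpha_1\le\alpha$, and the thirteenth will be $-U$ or $a-U$. Let $w$ be the weight of the register, and put
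$$\rho_i:=-\phi'(\alpha_i),\qquad q:=2\rho_1+3\rho_2,\qquad L:=\phi(\alpha_1)+\phi(\alpha_2).$$
The risk is at most $15g(1)$ at the start of the lap and never increases, so (2.1) applies with constants depending only on $g$.

The first anchor gives $L\gtrsim e^{-s-\alpha}$, so $w=o(L)$. The descents and the launch have their first twelve entries bounded by an absolute constant, so their slopes are $O(L)$. When the last two coordinates vanish, the reset has slope zero, and the remaining slopes, divided by $Q$, are
$$\text{left: }4\rho_1,\qquad\text{right: }4\rho_2,\qquad\text{skew: }q-w,\qquad\text{brake: }4\rho_1+q/10. \tag{B.1}$$
In the first three stages below, the largest of these has magnitude $\gtrsim L$. So if $Q$ is large in terms of $g$, neither a descent nor the launch is selected in these stages.

(The skew lift.) Initially $\rho_1=\rho_2=:\rho$, and $\rho\asymp L$ by (A.2). The values in (B.1) are $4\rho$, $4\rho$, $5\rho-w$, and $4.5\rho$. The skew lift is selected, and ends with $(\alpha_1,\alpha_2)=(2a,3a)$ and $q=w$.

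At this point set $\delta:=\rho_1-\rho_2=\int_{2a}^{3a}\phi''$. By convexity $\phi$ is bounded on $[2a,3a]$. Since $c$ has no zero entry, (2.1) gives $\phi''\asymp\phi\gtrsim|\phi'|$ there; in particular, $\phi$ changes by a bounded factor on unit intervals. As $a\ge1$, integrating over the first and last unit subintervals shows $\delta\gtrsim L$. Also $\delta\le|\rho_1|+|\rho_2|\lesssim L$, and $L\le f(X(z))\lesssim e^{-s}$. Using $q=w$,
$$e^{-s-\alpha}\lesssim\delta\asymp L\lesssim e^{-s},\qquad\rho_1=(0.6+o(1))\delta,\qquad\rho_2=-(0.4+o(1))\delta. \tag{B.2}$$
The values in (B.1) are now $(2.4,\,-1.6,\,0,\,2.4)\,\delta+o(\delta)$. On $B$, the left lift is therefore next.

(The brake, on $A$ only.) Consider the points $(\alpha_1,\alpha_2)=(2a+4.2\beta,\,3a+0.3\beta)$. For $0\le\beta\le1$, (2.1) gives
$$L\asymp\delta,\qquad|d\rho_i/d\beta|\lesssim\delta,\qquad-dq/d\beta=8.4\phi''(\alpha_1)+0.9\phi''(\alpha_2)\asymp\delta .$$
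So $q$ decreases from $w$, and vanishes at some $\beta^*\asymp w/\delta=o(1)$. As long as $\beta=o(1)$, the estimates (B.2) persist. Thus, when the last two coordinates vanish, Boost selects the brake if $\beta<\beta^*$, the left lift if $\beta>\beta^*$, and one of these two if $\beta=\beta^*$.

A brake step adds some $\Delta>0$ to $\beta$ and moves the last two coordinates to $\pm R\Delta$, where
$$R\big(g'(R\Delta)-g'(-R\Delta)\big)=r(\beta+\Delta),\qquad r:=4\rho_1+q/10 .$$
By convexity $r$ is decreasing, so the right side is at most $r(\beta)=O(1)$. This forces $R\Delta=o(1)$. Consequently the left side is $\asymp R^2\Delta$, the right side is $(2.4+o(1))\delta$, and $\Delta\asymp\delta/R^2$.

After this step the brake has slope zero, the lifts still obey (B.1), and the reset has absolute slope $2Qr=(4.8+o(1))Q\delta$. The reset is selected, and returns the last two coordinates to zero, the minimizer of $g(\xi)+g(-\xi)$.

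The number of such pairs of iterations is therefore $\gtrsim R^2w/\delta^2$ and $\lesssim1+R^2w/\delta^2$. Since $w\asymp e^{a-U}$ and $a+2\alpha\le2G$, (B.2) gives
$$e^{2s-U}\lesssim w/\delta^2\lesssim e^{2s-U+2G},$$
which yields the claimed bounds on $n$.

(The left and right lifts.) The left lift sets $\alpha_1=\alpha$, so $\rho_1=0$, while $\rho_2$ is unchanged and $L$ decreases. The magnitudes in (B.1) become $(0,\,1.6,\,1.2,\,0.12)\,\delta+o(\delta)$. The right lift is selected and sets $\alpha_2=\alpha$. The first thirteen coordinates are now exactly $X(\hat z)$, however many brake steps were taken.

(The descent.) Here $\rho_1=\rho_2=0$, so the lifts, the brake, and the reset all have slope $o(L)$. Divide all slopes by the total weight of the first twelve examples, which is $\asymp L$. By Appendix A, a fraction $0.9+o(1)$ of this weight is on the anchors, and a fraction $0.1+o(1)$ is on the two copies of roof $j$. The launch thus has normalized absolute slope at most $1+o(1)$.

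Descent $i$ has normalized slope $1+\ell_j(v_i)/10+o(1)$. Up to $\eta+o(1)$, these values are as follows.

| | $i=1$ | $i=2$ | $i=-1$ | $i=-2$ |
|---|---|---|---|---|
| $j=1$ | **2.6** | 2.5 | 1.0 | 0.5 |
| $j=2$ | 3.4 | **3.5** | 0.2 | −0.5 |
| $j=-1$ | 1.0 | 0.5 | **2.6** | 2.5 |
| $j=-2$ | 0.2 | −0.5 | 3.4 | **3.5** |

Descent $j$ is selected, and its line search ends at $X(\Lambda_j(z))$. ∎
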